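# The Price of Decoupling in Link Rate Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Modified Thompson sampling (MTS) learns the success probability of each transmission rate separately, although these probabilities are known to decrease with the rate. We ask how much regret this simplification costs. The price of decoupling is the ratio of the logarithmic regret constant of MTS to the optimal constant for ordered channels. We bound its worst-case value for every rate table and determine it exactly for a class that includes all equally spaced and all geometric tables. It is $n/2-1/(n-1)$ for the rates $0,1,\dots,n-1$, and it is below 2 whenever each rate is at least twice the previous one. We then draw the channel state distribution uniformly from the simplex. For a smooth table of $n$ rates, the optimal constant concentrates at an explicit multiple of $n\log n$, while the constant of MTS has order $n^{4/3}$. The typical price therefore has order $n^{1/3}/\log n$, and we identify its limit law as a functional of Brownian motion with parabolic drift.**

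***Index Terms*—Link Rate Selection, Thompson Sampling, Structured Bandits, Cube-Root Asymptotics.**

## I. Introduction

A transmitter that sees only acknowledgments must find a good rate by trial. It does know one fact in advance: a channel state that supports some rate also supports every lower rate. Failures at one rate are therefore evidence against all higher rates.

The MTS algorithm of Gupta, Eryilmaz and Srikant [1] gives up this evidence in return for simplicity. It keeps an independent Beta posterior for each rate and maximizes the sampled throughput. They prove that MTS has at most logarithmic regret, and that it is asymptotically optimal when there are three rates and the lowest is zero. In that case, decoupling the rates is free. We ask what it costs in general.

The two regret constants involved are known. Combes et al. [2] give the optimal constant for unrelated rates. They compare it with the optimal constant under unimodal throughput, an assumption that the model of [1] does not make. The general lower bound of Graves and Lai [5] reduces to a linear program for ordered channels [3], and the generic algorithm of [6] approaches that bound. Versions of Thompson sampling that use the order are proposed in [3] and [4]. The same model describes posted-price selling with finitely many prices [7]. To our knowledge, neither the worst-case nor the typical size of the ratio of the two constants has been determined.

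We obtain the following results:

- We write the price of decoupling as a weighted average, and characterize the channels on which MTS is optimal (see Section III).
- We bound the worst-case price in terms of the rate table alone. The upper and lower bounds coincide for all log-concave tables (see Section IV).
- For a channel drawn from the prior $\mathrm{Dir}(1,\dots,1)$ used in [1], we find the asymptotics of both constants and the limit law of the price (see Section V).
- We evaluate the formulas on several tables, including the table simulated in [1] and that of 802.11a/g (see Section VI).

## II. Model and Problem Statement

There are $n\ge3$ rates $0\le r_1<\dots<r_n$. The channel state is drawn independently in each slot from a distribution $\nu$. A transmission at rate $r_i$ succeeds with probability $\theta_i=\nu_i+\dots+\nu_n$, and only its outcome is observed.

A *channel* is a vector $1=\theta_1>\dots>\theta_n>0$ for which $r_i\theta_i$ has a unique maximizer $i^*$. Put $\mu=r_{i^*}\theta_{i^*}$ and $\Delta_i=\mu-r_i\theta_i$. The regret is the expected sum of the gaps $\Delta_i$ of the rates used in the first $T$ slots. Let $D$ be the Bernoulli KL divergence, and let $D^+(x,q)=D(x,q)\,\mathbb I\{x<q\}$.

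**Definition 1. (Contenders)** The set of contenders is $\mathcal K=\{i\ne i^*:r_i>\mu\}$. For $i\in\mathcal K$ and $j\neq i^*$, let
$$q_i=\mu/r_i,\qquad A_{ji}=D^+(\theta_j,q_i)\,\mathbb I\{j\le i\}.$$

A policy is *uniformly good* on a class of instances if its regret is $o(T^\epsilon)$ on each of them, for every $\epsilon>0$. If the success probabilities may be in any order, every uniformly good policy has regret at least $(C_{\rm dec}-o(1))\log T$ [2, Theorem 5.2], where
$$C_{\rm dec}=\sum_{i\in\mathcal K}\frac{\Delta_i}{A_{ii}}.\tag{1}$$
MTS has regret at most $(C_{\rm dec}+o(1))\log T$ [1, Theorem 1], by a proof that does not use the order. Hence $C_{\rm dec}$ is the exact regret constant of MTS.

For policies that need only be uniformly good on ordered channels, the Graves–Lai lower bound [3], [5] has the constant
$$C_{\rm mon}=\min\Big\{\sum_{j\ne i^*}\eta_j\Delta_j:\ \eta\ge0,\ \sum_{j\ne i^*}\eta_jA_{ji}\ge1\ \ \forall i\in\mathcal K\Big\}.\tag{2}$$
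Constraint $i$ comes from the cheapest ordered alternative in which $r_i$ beats $r_{i^*}$. That alternative raises each $\theta_j\le q_i$ with $j\le i$ to just above $q_i$. The algorithm of [6] can be tuned to come arbitrarily close to the Graves–Lai constant when the minimizer is unique, which Lemma 1 verifies. Our proofs use only the expressions (1) and (2).

**Definition 2. (Price of decoupling)** For a channel with $\mathcal K\neq\emptyset$, let $\Pi(\theta)=C_{\rm dec}/C_{\rm mon}$.

## III. The Price as a Weighted Average

The matrix $(A_{ji})_{j,i\in\mathcal K}$ is triangular with positive diagonal. Hence there is a unique $y\in\mathbb R^{\mathcal K}$ with
$$\sum_{i\in\mathcal K}A_{ji}\,y_i=\Delta_j\qquad(j\in\mathcal K).\tag{3}$$

**Lemma 1.** *Every $y_i$ is positive, and $C_{\rm mon}=\sum_{i\in\mathcal K}y_i$. The minimizer in (2) is unique.*

*Proof.* For $j\ne i^*$, let $\Phi_j(x)=\sum_{i\in\mathcal K,\,i>j}y_iD^+(x,q_i)$. We show by downward induction on $j$ that $\Phi_j(\theta_j)<\Delta_j$. For $j\in\mathcal K$, this gives $y_j=(\Delta_j-\Phi_j(\theta_j))/A_{jj}>0$.

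The claim is trivial if no contender exceeds $j$. Otherwise let $l$ be the smallest contender above $j$. If $\theta_j\ge q_l$, then $\Phi_j(\theta_j)=0$. Suppose instead that $\theta_l<\theta_j<q_l$. By the induction hypothesis, $\Phi_j$ is convex. It agrees with the affine function $\mu-r_lx$ at $x=\theta_l$, by (3), and at $x=q_l$, where both vanish. Therefore
$$\Phi_j(\theta_j)\le\mu-r_l\theta_j<\mu-r_j\theta_j=\Delta_j.$$
This proves the claim. Thus $y$ is feasible for the dual of (2), with strict slack at every $j\notin\mathcal K$.

Now let $\eta$ be supported on $\mathcal K$ and satisfy all the constraints of (2) with equality. Its first coordinate is positive. If $l<i$ are consecutive contenders and $\eta_j\ge0$ for $j\le l$, then $\sum_{j\le l}\eta_jA_{ji}\le\sum_{j\le l}\eta_jA_{jl}=1$, so $\eta_i\ge0$. Hence $\eta$ is feasible. By (3), $\sum_j\eta_j\Delta_j=\sum_iy_i$, so both vectors are optimal. Complementary slackness forces every minimizer to equal $\eta$. ☐

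Multiplying (3) by any vector $z\in\mathbb R^{\mathcal K}$ gives
$$\sum_jz_j\Delta_j=\sum_iy_i\Big(\sum_jz_jA_{ji}\Big).\tag{4}$$
The choice $z_j=1/A_{jj}$ makes the left side equal to $C_{\rm dec}$. Since $y>0$, we have $C_{\rm dec}=C_{\rm mon}$ exactly when $A_{ji}=0$ for all contenders $j<i$. It suffices to check consecutive contenders. Moreover,
$$A_{ji}=0\quad\text{if }j<i^*<i,\tag{5}$$
because then $\theta_j>\theta_{i^*}>q_i$. We have proved the following.

**Theorem 1.** *The price of decoupling is*
$$\Pi(\theta)=\frac{\sum_{i\in\mathcal K}y_i\kappa_i}{\sum_{i\in\mathcal K}y_i},\qquad\kappa_i=\sum_{j\in\mathcal K,\,j\le i}\frac{A_{ji}}{A_{jj}}.$$
*It equals 1 if and only if $r_{j+1}\theta_j\ge\mu$ whenever $j$ and $j+1$ are both contenders.*

## IV. Performance Analysis: The Worst Channel

**Definition 3. (Weights of a rate table)** Let $s\in\{1,2\}$ be the index of the smallest positive rate. For $j\ge2$ and $2\le l\le m\le n$, let
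$$w_j=\begin{cases}r_j,&r_1=0,\\[2pt] 1\big/\log\frac{r_j}{r_j-r_1},&r_1>0,\end{cases}\qquad\Lambda(l,m)=\frac{w_l+\dots+w_m}{w_m}.$$

**Lemma 2.** *For contenders $j\le i$, we have $A_{ji}/A_{jj}\le w_j/w_i\le r_j/r_i$.*

*Proof.* Note that $1\notin\mathcal K$, since $\mu\ge r_1$. Put $\ell(q)=-\log(1-q)$. As a function of $\ell=\ell(q)$,
$$D(\theta_j,q)=\text{const}-\theta_j\log(1-e^{-\ell})+(1-\theta_j)\ell$$
is convex, with minimum 0 at $q=\theta_j$. Thus $D^+(\theta_j,q)$ is convex in $\ell$ and vanishes at $\ell=0$. Its ratio to $\ell$ is therefore nondecreasing, which gives
$$\frac{A_{ji}}{A_{jj}}\le\frac{\ell(\mu/r_i)}{\ell(\mu/r_j)}.$$
The function $u\mapsto\ell(e^u)=\sum_{m\ge1}e^{mu}/m$ is log-convex on $u<0$. Hence the right side is nonincreasing in $\mu\in(0,r_j)$. It tends to $r_j/r_i$ as $\mu\downarrow0$, and it equals $w_j/w_i$ at $\mu=r_1$ when $r_1>0$. ☐

*Upper bound.* Fix $i\in\mathcal K$. By (5), the indices that contribute to $\kappa_i$ lie in an interval $\{l,\dots,i\}\subseteq\{2,\dots,n\}$ that omits $i^*$. Since $i^*\ge s$, this interval has at most $n-s$ elements. Lemma 2 gives $\kappa_i\le\Lambda(l,i)$, and Theorem 1 gives $\Pi\le\max_i\kappa_i$.

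*Lower bound.* Fix $\theta_s$ and let $\theta_j\to0$ for all $j>s$. Eventually $i^*=s$ and $\mathcal K=\{s+1,\dots,n\}$. The system (3) converges to the nonsingular system $\sum_{i\ge j}\ell(q_i)y_i=\mu$, $j\in\mathcal K$, whose solution is supported on $i=n$. Therefore
$$\Pi\to\sum_{j>s}\frac{\ell(q_n)}{\ell(q_j)}.$$
If $r_1>0$, then $\mu=r_1$ and this limit is $\Lambda(2,n)$. If $r_1=0$, it tends to $\Lambda(3,n)$ as $\theta_2\to0$.

*Equality.* Call the table *log-concave* if $r_{j+1}/r_j$ is nonincreasing for $j\ge2$. Then $(w_j)$ is also log-concave. For $r_1>0$, this holds because $1/w_j=\sum_m(r_1/r_j)^m/m$ is a sum of log-convex sequences. Shifting an interval to the right therefore cannot decrease $\Lambda$, and neither can extending it to the left. Together, these arguments prove the following theorem.

**Theorem 2.** *For every rate table,*
$$\Lambda(s+1,n)\ \le\ \sup_\theta\Pi(\theta)\ \le\max_{\substack{2\le l\le m\le n\\ m-l<n-s}}\Lambda(l,m).$$
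*For every log-concave table,*
$$\sup_\theta\Pi(\theta)=\frac{w_{s+1}+\dots+w_n}{w_n}.$$

### A. Discussion

The worst-case price depends on how closely the rates are spaced. If $r_{j+1}\ge\rho r_j$ for all $j\ge2$ and some $\rho>1$, then $\Pi<\rho/(\rho-1)$ for every $n$. If the positive rates are nearly equal and $r_1=0$, the worst-case price approaches $n-2$.

The case $n=3$, $r_1=0$ recovers the optimality result of [1]. The assumption $r_1=0$ in that result is necessary, since $\Lambda(2,3)>1$.

## V. Performance Analysis: A Typical Channel

In this section we index the rates by $k=0,\dots,n-1$, write $k^*$ for the optimal index, and let $n\to\infty$.

**Definition 4. (Smooth tables and random channels)** Let $r_k=\varrho(k/n)$, where $\varrho\in C^2[0,1]$, $\varrho(0)\ge0$ and $\varrho'>0$. Assume that $\psi(x)=(1-x)\varrho(x)$ has a unique maximizer $x_0$, with $0<x_0<1$ and $\psi''(x_0)<0$. Put
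$$p=1-x_0,\qquad v=p(1-p),\qquad\varrho_0=\varrho(x_0),\qquad\gamma=\frac{|\psi''(x_0)|}{2\varrho_0}.$$
The state distribution $\nu$ is drawn from $\mathrm{Dir}(1,\dots,1)$.

**Definition 5. (The variable $\Xi$)** For a standard two-sided Brownian motion $W$, let
$$\Xi=\int_{-\infty}^{\infty}\frac{du}{\max_t\big(W(t)-t^2\big)-\big(W(u)-u^2\big)}.$$

The process $W(u)-u^2$ is the classical limit in mode estimation [9], [10]. We will see that $\Xi$ is almost surely finite.

**Definition 6. (Depths and windows)** Let
$$Z_k=np\log(r_k\theta_k),\qquad Y_k=Z_{k^*}-Z_k,\qquad b=n^{1/3},\qquad k_0=\lfloor nx_0\rfloor.$$
For fixed $R\ge1$, let $J=\{k:|k-k_0|\le\lceil Rb^2\rceil\}$ and $J^+=\{k:|k-k_0|\le(R+2)b^2\}$.

Constants may depend on $\varrho$ and $R$ unless stated otherwise, and $n$ is large. The notation $O_P$ and $o_P$ refers to order in probability.

*Remark:* We will show that $C_{\rm dec}$ is governed by $\sum_k1/Y_k$ and that $C_{\rm mon}$ is governed by $\sum_k1/Y_k^2$. The extra factor arises because a trial at depth $Y_k$ gives evidence against about $Y_k$ neighboring rates.

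### A. Locating the good rates

The variables $\theta_1>\dots>\theta_{n-1}$ are uniform order statistics. By Rényi's representation [8], $-\log\theta_k=\sum_{j=1}^kE_j/(n-j)$, where the $E_j$ are independent standard exponentials. Thus, for $k\ge2$,
$$Z_k-Z_{k-1}=\alpha_k-\beta_kE_k,\qquad\alpha_k=np\log\frac{r_k}{r_{k-1}},\quad\beta_k=\frac{np}{n-k}.\tag{6}$$
Since $\psi'(x_0)=0$, we have $\varrho'(x_0)/\varrho_0=1/p$. So $\alpha_k$ and $\beta_k$ are both $1+O(1/b)$ on $J^+$. There, the increments (6) are independent, with mean $O(1/b)$, second moment $1+O(1/b)$ and uniformly exponential tails.

Fix a compact interval $I\subset(0,1)$ with $x_0$ in its interior. For $k/n\in I$, summing (6) gives
$$\mathbb E[Z_k-Z_{k_0}]=np\log\frac{\psi(k/n)}{\psi(k_0/n)}+O(1).\tag{7}$$
By Taylor's formula and Donsker's theorem for triangular arrays,
$$b^{-1}\big(Z_{k_0+\lfloor ub^2\rfloor}-Z_{k_0}\big)\Rightarrow X(u):=W(u)-\gamma u^2\tag{8}$$
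in the topology of locally uniform convergence.

**Lemma 3.** *There are $c\in(0,1)$ and $C$, independent of $R$, such that the following event $\mathcal E$ has probability at least $1-C/R^3-o(1)$. First, $\max_k|\theta_k-(1-k/n)|\le1/b$. Second, whenever $|k-k_0|\ge Rb^2$,*
$$Y_k\ge c(k-k_0)^2/n\qquad\text{and}\qquad\Delta_k\ge c(k-k_0)^2/n^2.$$

*Proof.* The first condition has probability $1-o(1)$ by the Dvoretzky–Kiefer–Wolfowitz inequality. It implies $Z_{k_0}-Z_k\ge c'n$ for all $k/n\notin I$ and some $c'>0$, because $x_0$ is the unique maximizer of $\psi$.

After decreasing $c'$, the mean (7) is at most $-2c'(k-k_0)^2/n$ whenever $k/n\in I$ and $|k-k_0|\ge b^2$. By Kolmogorov's inequality, the centered walk exceeds $c'L^2/n$ at some such $k$ with $|k-k_0|\le2L$ with probability $O(n^2/L^3)$. Summing over $L=2^mRb^2$, $m\ge0$, gives $O(R^{-3})$.

The bound on $Y_k$ follows from $Y_k\ge Z_{k_0}-Z_k$. The bound on $\Delta_k$ follows from $\Delta_k=\mu(1-e^{-Y_k/(np)})$ and $\mu\ge\psi(x_0)/2$. ☐

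On $\mathcal E$ we have $k^*\in J$, and every other index of $J^+$ is a contender. For these indices, $r_k=\varrho_0+O(1/b)$, and both $\theta_k$ and $q_k$ are $p+O(1/b)$. Also, $np\log(q_i/\theta_j)=Y_j-\sum_{l=j+1}^i\alpha_l$. Hence on $\mathcal E$, uniformly for $j\le i$ in $J^+\setminus\{k^*\}$,
$$\Delta_j=\big(1+O(\tfrac1b)\big)\frac{\varrho_0Y_j}{n},\qquad A_{ji}=\big(1+O(\tfrac1b)\big)\frac{\big(Y_j-\sum_{l=j+1}^i\alpha_l\big)_+^2}{2vn^2}.\tag{9}$$

We next count the nearly optimal rates. A similar count for Brownian paths is used in [13]. Let $N(h)=\#\{k\in J:Y_k\le h\}$.

**Lemma 4.** *We have $\mathbb EN(h)\le C(1+h)^2$ for all $h\ge0$. For $h\le1$, we also have $\mathbb E\,\#\{k\in J:0<Y_k\le h\}\le Ch$.*

*Proof.* Fix $k\in J$ and put $m=\lfloor b^2\rfloor$. If $Y_k\le h$, then the two walks $U_l=h+Z_k-Z_{k\pm l}$ stay nonnegative for $l\le m$. They are independent. We show that each does so with probability at most $C(1+h)/b$, which proves the first claim because $|J|=O(b^2)$.

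Since $e^x\ge1+x+x^2/2+x^3/6$, a sufficiently large constant $\lambda$ gives $\mathbb Ee^{-\lambda\zeta/b}\ge1+b^{-2}$ for every step $\zeta$ of either walk. Therefore
$$1-e^{-\lambda U_l/b}+b^{-2}\sum_{l'<l}e^{-\lambda U_{l'}/b}$$
is a supermartingale with initial value at most $\lambda h/b$. Stop it when $U$ leaves $[0,b]$, or at time $m$.

By (6), the overshoot below zero is either at most 2 or conditionally exponential with mean at most 2. Paths stopped below zero thus contribute at least $-C/b$ to the expectation. All other paths have a nonnegative stopped value. Paths that stay nonnegative until time $m$ have stopped value at least $\min(1-e^{-\lambda},e^{-\lambda}/2)$. Optional stopping now gives the required bound.

For the second claim, condition on all the exponentials except $E_k$. Then $Y_k$ is a 2-Lipschitz function of $E_k$, and on $\{k^*<k\}$ it equals a constant plus $\beta_kE_k$. The values of $E_k$ for which $k^*<k$ and $Y_k\le h$ therefore form a set of length at most $2h$. If this set has infimum $t$, its probability is at most $2he^{-t}$, while $Y_k\le3$ for all $E_k\in[t,t+1]$. Thus
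$$\mathbb P(k^*<k,\ Y_k\le h)\le Ch\,\mathbb P(Y_k\le3).$$
The same argument with $E_{k+1}$ covers $k^*>k$. Sum over $k\in J$ and use the first claim. ☐

Summing over dyadic ranges of $Y_k$, we obtain, for $h\ge2$,
$$\begin{gathered}\mathbb E\sum_{k\in J,\,Y_k\le h}\frac1{1+Y_k}\le Ch,\qquad\mathbb E\sum_{k\in J,\,Y_k\le h}\frac1{(1+Y_k)^2}\le C\log h,\\ \mathbb E\sum_{k\in J}\frac1{1+Y_k}\le Cb,\qquad\mathbb E\sum_{k\in J}\frac1{(1+Y_k)^3}\le C.\end{gathered}\tag{10}$$
In the third bound, the terms with $Y_k>b$ total at most $|J|/b$. The two parts of Lemma 4 together also give
$$\sum_{k\in J,\ 0<Y_k\le h}\frac1{Y_k}=O_P(1)\quad\text{for each fixed }h.\tag{11}$$

### B. The constant of MTS

**Lemma 5.** *The variable $\Xi$ is almost surely finite, and $n^{-4/3}C_{\rm dec}\Rightarrow2v\varrho_0\gamma^{-1/3}\,\Xi$.*

*Proof.* Pinsker's inequality gives $\Delta_k/A_{kk}\le r_k^2/(2\Delta_k)$. On $\mathcal E$, the contenders outside $J$ therefore contribute at most $Cnb/R$ to (1), with $C$ independent of $R$. By (9), on $\mathcal E$,
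$$\frac{C_{\rm dec}}{2v\varrho_0nb}=\frac{1+o(1)}b\sum_{k\in J\setminus\{k^*\}}\frac1{Y_k}+O(1/R).$$
By (10), (11) and Lemma 3, the left side is tight.

Fix $\delta>0$ and replace $1/Y_k$ by $1/\max(Y_k,\delta b)$. By (10) and (11), this changes the right side by $o_P(1)$ plus a variable of mean absolute value at most $C_R\delta$. On $\mathcal E$, the maximum defining $Y_k$ may be taken over $J$. With that convention, (8) shows that the normalized truncated sum converges in law to
$$\int_{-R}^R\frac{du}{\max\big(\max_{[-R,R]}X-X(u),\ \delta\big)}.$$
As $\delta\downarrow0$ and then $R\uparrow\infty$, this integral converges almost surely to $\int du/(\max X-X(u))$, and the approximation errors vanish in probability. Tightness forces the limit to be finite. The substitution $u=\gamma^{-2/3}t$ and Brownian scaling identify its law as that of $\gamma^{-1/3}\Xi$. ☐

### C. The optimal constant

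Let $H=\sum_{k\in J}(1+Y_k)^{-2}$ and $\epsilon_n=(\log n)^{-1/2}$. The next proof adapts the exponential martingale for the clock of a Bessel process [11]. A union bound over the position of the maximum avoids any conditioning on $k^*$.

**Lemma 6.** *On $\mathcal E$, we have $H=\frac43\log n+O_P(\sqrt{\log n})$.*

*Proof.* For $a\in[\frac12,\frac32]$ and all real $x$,
$$(1+x)_+^a\le1+ax+\tfrac12a(a-1)x^2+C|x|^3.$$
Let $\zeta$ be an increment (6) within $J$, taken with either sign. For $u\ge1$, it follows that
$$\mathbb E(u+\zeta)_+^a\le u^ae^{\varphi(u)},\qquad\varphi(u)=\frac{a(a-1)}{2u^2}+\frac C{bu}+\frac C{u^3}.\tag{12}$$
Write $J=\{k_-,\dots,k_+\}$. For a fixed $j\in J$, put $u_k=1+Z_j-Z_k$. Let $Q_j=0$ unless $u_k\ge1$ throughout $J$, in which case let
$$Q_j=u_{k_-}^au_{k_+}^a\exp\Big(-\sum_{k=k_-+1}^j\varphi(u_k)-\sum_{k=j}^{k_+-1}\varphi(u_k)\Big).$$
The walks on the two sides of $j$ are independent and start at $u_j=1$. Applying (12) step by step on each side gives $\mathbb EQ_j\le1$. Hence, on $\mathcal E$,
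$$Q_{k^*}\le\sum_{j\in J}Q_j=O_P(b^2)$$
for any deterministic choice of $a=a_n\in[\frac12,\frac32]$.

For $j=k^*$ we have $u_k=1+Y_k$, and $u_{k_\pm}\ge cb$ by Lemma 3. By (10), the last two terms of $\varphi$ sum to $O_P(1)$. Taking logarithms gives
$$2a\log b-\tfrac12a(a-1)H\le2\log b+O_P(1).$$
Equivalently, $(a-1)(4\log b-aH)\le O_P(1)$. The choice $a=1+\epsilon_n$ gives the lower bound on $H$, and $a=1-\epsilon_n$ gives the upper bound. ☐

**Lemma 7.** *We have $C_{\rm mon}=8v\varrho_0\,n\big(\log n+O_P(\sqrt{\log n})\big)$.*

*Proof.* By Lemma 3, it suffices to prove this on $\mathcal E$ for each fixed $R$. With $c$ from that lemma, let
$$G=\{k:\log^2n\le Y_k\le cb/2\},\qquad G'=\{k:2\log^2n\le Y_k\le cb/4\}.$$
Both sets lie in $J\cap\mathcal K$.

***Step 1: Contenders outside $G'$.*** We cover each range of gaps by blocks, as in zooming arguments for Lipschitz bandits [12]. For $\delta\ge1/n$, let $\mathcal K_\delta=\{i\in\mathcal K:\delta\le\Delta_i<2\delta\}$. Divide the indices into consecutive blocks of length
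$$L=\max\big(1,\lfloor n\delta/(2\|\varrho'\|_\infty)\rfloor\big).$$
Rates whose indices differ by less than $L$ differ by at most $\delta/2$.

Let $j$ be the first element of $\mathcal K_\delta$ in a block. Each element $i$ of $\mathcal K_\delta$ in that block satisfies $\mu-r_i\theta_j\ge\delta/2$. Pinsker's inequality gives $A_{ji}\ge\delta^2/C$. By (3) and the positivity of $y$, these $y_i$ sum to at most $C\Delta_j/\delta^2\le2C/\delta$.

If $i\in\mathcal K_\delta$ and $i-L<k\le i$, then $\Delta_k\le\mu-r_k\theta_i<3\delta$. Choose one such $i$ in each block that meets $\mathcal K_\delta$, other than the first block. The resulting intervals of $L$ indices cover each index at most twice. So at most $1+2\#\{k:\Delta_k<3\delta\}/L$ blocks meet $\mathcal K_\delta$, and
$$\sum_{i\in\mathcal K_\delta}y_i\le\frac C\delta+\frac{C\,\#\{k:\Delta_k<3\delta\}}{n\delta^2}.\tag{13}$$

By (9) and Lemma 3, each contender outside $G'$ falls in one of three ranges.

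- If $\Delta_i<1/n$, use $y_i\le\Delta_i/A_{ii}$. By (9) and (11), these terms total $O_P(n)$.
- If $1/n\le\Delta_i\le C\log^2n/n$, use (13) at $O(\log\log n)$ dyadic values of $\delta$. The count in (13) is at most $N(Cn\delta)$. By Lemma 4, each scale contributes $O(n)$ in expectation.
- If $\Delta_i\ge1/(Cb^2)$, Lemma 3 bounds the count in (13) by $Cn\sqrt\delta$. The dyadic sum of $\delta^{-1}+\delta^{-3/2}$ over this range is $O(b^3)=O(n)$.

Therefore
$$\sum_{i\in\mathcal K\setminus G'}y_i=O_P(n\log\log n).\tag{14}$$

***Step 2: The main term.*** By Bernstein's inequality and a union bound, with probability $1-o(1)$,
$$|Z_i-Z_j|\le C\big(\sqrt{|i-j|\log n}+\log n\big)$$
for all $i,j\in J^+$ with $|i-j|\le b$. On this event,
$$Y_i=(1+O(\epsilon_n))Y_j\quad\text{whenever }j\in G\text{ and }|i-j|\le2Y_j.\tag{15}$$

Let $z_j=6vn^2/Y_j^3$ for $j\in G$ and $z_j=0$ otherwise. Put $\lambda_i=\sum_jz_jA_{ji}$. If $j\in G$ and $A_{ji}>0$, then $\sum_{l=j+1}^i\alpha_l<Y_j$. This forces $0\le i-j\le2Y_j$, so (15) applies. Thus either $\lambda_i=0$ or, by (9),
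$$\lambda_i\le(1+O(\epsilon_n))\frac3{Y_i^3}\sum_{m\ge0}\big((1+C\epsilon_n)Y_i-m\big)_+^2=1+O(\epsilon_n).$$
If $i\in G'$, then (15), centered at $i$, puts every $j$ with $0\le i-j\le Y_i$ in $G$. The same computation then gives $\lambda_i\ge1-O(\epsilon_n)$.

Identity (4) and Lemma 1 now yield
$$(1-O(\epsilon_n))\sum_{i\in G'}y_i\ \le\ \sum_{j\in G}z_j\Delta_j\ \le\ (1+O(\epsilon_n))\,C_{\rm mon}.\tag{16}$$
By (9), the middle term is $(1+O(1/b))\,6v\varrho_0n\sum_{j\in G}Y_j^{-2}$.

It remains to compare this sum with $H$. The terms of $H$ with $Y_k<\log^2n$ total $O_P(\log\log n)$ by (10). Those with $Y_k>cb/2$ total $O(1)$. On $G$, replacing $1+Y_j$ by $Y_j$ changes each term by a factor $1+O(\log^{-2}n)$. Lemma 6 therefore gives
$$\sum_{j\in G}Y_j^{-2}=\tfrac43\log n+O_P(\sqrt{\log n}).$$
Combining this with (14) and (16) proves the lemma. ☐

Lemmas 5 and 7, together with Slutsky's theorem, give the typical price.

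**Theorem 3.** *For the tables and random channels of Definition 4, as $n\to\infty$,*
$$C_{\rm mon}=8v\varrho_0\,n\big(\log n+O_P(\sqrt{\log n})\big),\qquad\frac{C_{\rm dec}}{n^{4/3}}\Rightarrow\frac{2v\varrho_0}{\gamma^{1/3}}\,\Xi.$$
*Consequently,*
$$\frac{\log n}{n^{1/3}}\,\Pi(\theta)\ \Rightarrow\ \frac{\Xi}{4\gamma^{1/3}},$$
*where $0<\Xi<\infty$ almost surely.*

### D. Discussion

The two constants come from different rates. The constant of MTS is dominated by the roughly $n^{2/3}$ rates whose gaps have order $n^{-2/3}$, and it remains random in the limit. The optimal constant receives a contribution of order $n$ from each dyadic range of gaps between $n^{-1}$ and $n^{-2/3}$. These contributions average out, so its leading term is deterministic and does not involve the curvature $\gamma$.

## VI. Examples

1) The two bounds of Theorem 2 coincide for each table below.

| Rate table | Worst-case price |
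|---|---|
| $0,r_2,r_3$ | $1$ |
| $1,2,3$ (simulated in [1]) | $\log_23\approx1.585$ |
| $0,1,\dots,n-1$ | $n/2-1/(n-1)$ |
| $0,1,2,4,\dots,2^{n-2}$ | $2-2^{3-n}$ |
| $6,9,12,18,24,36,48,54$ (802.11a/g) | $\approx3.505$ |

The first four tables are log-concave. The last is not, but its values $\Lambda(2,m)$ for $m=2,\dots,8$ are approximately $1,\ 1.63,\ 1.95,\ 2.39,\ 2.51,\ 2.84,\ 3.51$. The maximum is therefore at $m=n$.

2) For equally spaced rates $r_k=k/n$, we have $v=1/4$, $\varrho_0=1/2$ and $\gamma=2$. Theorem 3 gives
$$\frac{C_{\rm mon}}{n\log n}\to1\ \text{ in probability},\qquad\frac{\log n}{n^{1/3}}\,\Pi\Rightarrow2^{-7/3}\,\Xi.$$

3) Keep these rates, let $n$ be even, and take the prior mean $\theta_k=1-k/n$ as the channel. Then $\Delta_k=(k/n-1/2)^2$. For large $n$ and $0<|k-n/2|\le\sqrt n/2$, we have $r_{k+1}\theta_k\ge\mu$, so (3) gives $y_k=\Delta_k/A_{kk}$. By Pinsker's inequality, the other terms of (1) total $O(n^{3/2})$. The term at $k=n/2+1$ has order $n^2$. Hence $\Pi\to1$.

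On this one table, the price is asymptotically 1 at the mean channel, of order $n^{1/3}/\log n$ at a typical channel, and asymptotically $n/2$ in the worst case.

## VII. Conclusion

We have quantified what MTS loses by learning each rate separately. The worst-case loss is an explicit function of the table for all log-concave tables, and it is bounded when the rates grow geometrically. For fine tables the loss diverges even on a typical channel, with a limit law that depends on the table only through a scale factor.

Two questions remain open. The first is the exact worst-case price for tables on which the bounds of Theorem 2 differ. The second is the price when the horizon and the number of rates grow together, since Theorem 3 takes $T\to\infty$ first.
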